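\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unbeatable imitation in board games\\ and the cost of forgetting moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An imitating player is unbeatable if no other player can earn more in the long run.
When whole actions are copied in a finite totally symmetric game, imitation is known to be unbeatable if the game is unexploitable.
In board games, however, moves have to be copied one by one.
Here we study finite perfect-information games on graphs, repeated with random seating.
The imitator starts with one arbitrary move at each position, keeps at most $k$ moves there, and acquires a move only by seeing it played.
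For two players, we prove that $k=1$ keeps the expected total loss bounded if no chance move or scoring move lies on a cycle.
Our main result concerns two-player games in which every cycle passes through a lottery that continues the play with probability $\gamma$, and the lead changes by at most one between lotteries.
In the worst case over these games, the least loss per round lies between $\gamma^{k+1}/50$ and $\gamma^k/(1-\gamma)$.
Thus no $k$ makes imitation unbeatable in all of them, although all of them are unexploitable.
The lower bound holds even for imitators who know the game, recall the whole history and randomize in secret.
Finally, in acyclic games with three or more players, we prove that imitation can be unbeatable if and only if the payoffs have the form of a public goods game.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Copying a successful rival requires little understanding of a game, and yet it is often hard to defeat.
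Duersch, Oechssler and Schipper made this precise for finite two-player symmetric games.
The Imitate-If-Better (IIB) strategy has bounded total loss from every initial action exactly when the game contains no generalized rock-paper-scissors cycle \cite{DOS2012}, and Tit-for-Tat is related in a similar way to potential games \cite{DOS2014}.
Ueda \cite{Ued2023} carried the sufficient condition for IIB over to totally symmetric games with any number of players.
He called a game unexploitable if every subset of the actions contains an action that is never outscored within that subset, and proved that IIB is unbeatable in such games.
He left open how well imitation performs in dynamic games, and named board games as an instance.

Board games raise two difficulties.
Only the moves actually played are observed, so a rival's strategy cannot be copied as a whole.
Moreover, the worth of a move depends on the moves held at other positions, so a move discarded as inferior may be needed later.
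On the other hand, terminating two-player zero-sum games of perfect information have optimal strategies that use one move at each position \cite{Sha1953,FilVri1997}, and this remains true when moves are deleted.
These games are therefore unexploitable in a natural sense, and one might expect that keeping one move at each position is enough.

Several neighboring questions have been studied.
Unbeatability has been examined for imitation of a player in a parallel game \cite{Ued2025}, and payoff control has been examined in periodic games and in games with deterministic transitions \cite{NakUed2026,Ued2026}.
Symmetric games can be played without observing payoffs \cite{FKT2010,AblCoh2025}, and finite-state imitators have been considered in games on graphs \cite{PauRam2010}.
The work closest to our positive results concerns restricted improvement dynamics, which terminate on finite trees \cite{Kuk2002,LeRPau2020} and, under suitable restrictions, on acyclic graphs and in two-player games on graphs with cycles \cite{AGH2009}.
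In stochastic games, naive improvement of both players' strategies can cycle \cite{Con1993}, and the loss of old strategies is a familiar problem in coevolution \cite{FicPol2003}.
Such cycles defeat particular update rules.
They do not tell whether a cleverer imitator, who holds a few moves in reserve, can be beaten.

The aim of this paper is to answer this question.
We allow every strategy that keeps at most $k$ moves at each position and obtains new moves only by copying.
Seats are assigned at random, and, as in \cite{DOS2012}, the imitator must succeed from every initial choice of moves.
We obtain three results.
\begin{enumerate}
\item With two players, if no chance move or scoring move lies on a cycle, a move-by-move version of IIB with $k=1$ has bounded expected total loss (Theorem \ref{thm:idle}).
This covers games like chess, in which repetition is a draw, and games of bounded length with dice.
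\item With two players, a discount factor $\gamma$ on the cycles, and normalized scores (Definition \ref{def:classes}), the least loss per round is of order exactly $\gamma^k$ in the worst case over games, for each fixed $\gamma$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
In particular, for every $k$ there is an unexploitable game in which a single deterministic opponent beats all imitators that keep $k$ moves.
This is our main result.
\item With three or more players and no cycles, imitation can be unbeatable if and only if the game is unexploitable, and this holds if and only if the payoffs have the form of a public goods game (Theorem \ref{thm:multi}).
\end{enumerate}

Section \ref{sec:setup} describes repeated board games.
Section \ref{sec:preliminaries} defines imitation and unexploitability for them and proves a lemma on improvements.
Section \ref{sec:results} contains the theorems, Section \ref{sec:example} gives two examples, and Section \ref{sec:conclusion} discusses what remains open.

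\section{Setup}
\label{sec:setup}
A \emph{board game} with $N\geq 2$ seats is a finite directed graph, possibly with parallel edges.
Its vertices are \emph{positions} and its edges are \emph{moves}.
Every position is reachable from an initial position $o$.
A position without moves is \emph{terminal}.
Every other position either belongs to one seat or is a \emph{chance position}, whose moves have fixed positive probabilities.
Each move $e$ has a score vector $s(e)\in\mathbb{R}^N$.

A play starts at $o$.
It ends at a terminal position, or as soon as a position recurs with no chance move in between.
The payoff of a seat is the sum of its scores along the play.
For $y\in\mathbb{R}^N$, the \emph{lead} of seat $a$ is
\begin{align}
 \lambda_a(y) := y_a-\frac{1}{N-1}\sum_{b\neq a}y_b .
\end{align}
When $N=2$, we label the seats $+1$ (White) and $-1$ (Black), so that $\lambda_{-c}=-\lambda_c$.

\begin{definition}
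\label{def:classes}
A board game has \emph{idle cycles} if every move on a cycle belongs to a seat and has zero score.
This includes all acyclic games.

Let $0<\gamma<1$.
A two-seat board game is \emph{$\gamma$-discounted} if it has a set of chance positions, called \emph{checkpoints}, with the following properties.
Each checkpoint has two moves, both with zero score, and one of them has probability $1-\gamma$ and leads to a terminal position.
Every cycle passes through a checkpoint.
Along every path that contains no move out of a checkpoint, the total lead of White is at most $1$ in absolute value.
\end{definition}

We only consider games in these two classes.
Plays have bounded length in the first class and bounded expected length in the second.

The game is played by $N$ players in rounds $t=1,2,\ldots$.
In each round the players are seated publicly, uniformly at random and independently of the past, and one play takes place.
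The stage game is therefore totally symmetric.
All moves are observed.
The payoff of player $j$ in round $t$ is denoted by $S_j^{(t)}$.
Throughout, $j$ is the imitator and $j'$ is another player.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Imitation strategies}
A \emph{book} $\pi$ selects one move $\pi(p)$ at each position $p$ that belongs to a seat.
Its restriction to the positions of seat $a$ is written $\pi_a$.

\begin{definition}
\label{def:imitation}
Let $k\in\{1,2,\ldots,\infty\}$.
A \emph{$k$-imitation strategy} receives an initial book $\pi$ and maintains, at each position $p$ of a seat, a nonempty set $B_t(p)$ of at most $k$ moves.
These sets are fixed before the seating of round $t$ and satisfy $B_1(p)=\{\pi(p)\}$ and
\begin{align}
 B_{t+1}(p)\subseteq B_t(p)\cup\{\text{moves made at $p$ by other players in round $t$}\}.
 \label{eq:copy}
\end{align}
In round $t$ the strategy uses at $p$ only moves in $B_t(p)$.
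\end{definition}

Nothing else is restricted.
The choices of what to keep and what to play may depend on the rules of the game, on the entire history and on private randomness.
The sets $B_t(p)$ are not disclosed.

\subsection{Unbeatable strategies and unexploitable board games}
The \emph{loss} of an imitation strategy is the supremum of
\begin{align}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}\left[S_{j'}^{(t)}-S_j^{(t)}\right]
\end{align}
over initial books, strategies of the other players, and $j'\neq j$.
The strategy is \emph{unbeatable} if its loss is at most zero.
We write $V_k(G)$ for the infimum of the losses of $k$-imitation strategies in the game $G$.

A \emph{restriction} of a board game retains a nonempty subset of the moves at each position of a seat.
The following definition is that of \cite{Ued2023}, with restrictions in place of subsets of actions.

\begin{definition}
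\label{def:unexploitable}
A board game is \emph{unexploitable} if every restriction has a book whose user obtains, in one round, at least the expected payoff of each other player, whatever the others do within that restriction.
\end{definition}

A finite two-player zero-sum stochastic game of perfect information that terminates with probability one under all strategies has optimal pure positional strategies \cite{Sha1953,FilVri1997}.
Apply this to the lead of White in a restriction of a $\gamma$-discounted game.
The two optimal strategies form a book that secures the value in one seat and minus the value in the other.
Hence every $\gamma$-discounted game is unexploitable.

\subsection{Values and improvements}
Let $v$ be any function from positions to $\mathbb{R}^N$ that vanishes at terminal positions.
The \emph{increment} of a move $e$ from $p$ to $q$ is $d(e):=s(e)+v(q)-v(p)$.
For a play that ends at $p_{\mathrm{end}}$, summing over its moves gives
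\begin{align}
 \sum_e s(e)=v(o)+\sum_e d(e)-v(p_{\mathrm{end}}).
 \label{eq:telescope}
\end{align}

Suppose that the cycles are idle.
Let $v^\pi(p)$ be the expected payoff vector when all seats follow $\pi$ from $p$, and let $d^\pi$ denote the corresponding increments.
Going around a cycle changes no payoff.
Therefore the moves of $\pi$ have zero increment, and the increments at each chance position have mean zero.

A move $e$ of seat $a$ is \emph{improving} if $\lambda_a(d^\pi(e))>0$.
A change from $\pi$ to $\pi'\neq\pi$ is an \emph{improvement step} if
$\lambda_a(v^{\pi'}(p))>\lambda_a(v^\pi(p))$ at every position $p$ with $\pi'(p)\neq\pi(p)$, where $a$ is the seat of $p$.
The next lemma adapts to our setting the acyclicity of restricted improvements studied in \cite{Kuk2002,AGH2009,LeRPau2020}.

\begin{lemma}
\label{lem:acyclic}
Suppose that the game is acyclic, or that it has two seats and idle cycles.
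Then writing one improving move into a book is an improvement step, and no book occurs twice in a sequence of improvement steps.
\end{lemma}

\begin{proof}
Let $e$ be an improving move from $p$ to $q$.
If $p$ were reachable from $q$ by chance moves and moves of $\pi$, then $e$ would close a cycle.
This cycle would contain neither chance moves nor scores, which gives $d^\pi(e)=0$.
So $p$ is not reachable in this way, and writing $e$ into the book changes the value of $p$ by exactly $d^\pi(e)$.
This proves the first claim.

Now suppose that some improvement steps form a closed sequence of books.
Let $X$ be the set of positions $p$ at which the leads $\lambda_a(v^\pi(p))$ are not all constant along the sequence.
Then $X$ is nonempty and contains no terminal position.
Choose a strongly connected component $C$ that meets $X$ and from which no other component meeting $X$ is reachable.

Assume first that $C$ is a single position $p$ lying on no cycle.
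Its successors are outside $X$.
If $p$ is a chance position, its leads are constant.
Otherwise they change only when the entry at $p$ changes, and each such change strictly increases the lead of its seat, which is impossible in a closed sequence.
Both cases contradict $p\in X$.

In the remaining case there are two seats, $C$ has no chance position, and moves within $C$ have zero score.
Let $M>0$ be the largest absolute value of White's lead, over positions in $X\cap C$ and books in the sequence.
Take a position and a book attaining $M$, and follow that book.
The path cannot stay in $X\cap C$ forever, since the lead would then be zero.
So it reaches a position $p\in X\cap C$, with lead $\pm M$, whose book move $e$ leads outside $X$.
Every book in the sequence that uses $e$ gives $p$ this same lead.
Since $p\in X$, the move $e$ is dropped at one step and adopted at another.
The seat of $p$ is strictly better off just after the former step, and strictly worse off just before the latter, than it is with $e$.
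One of these two leads exceeds $M$ in absolute value, a contradiction.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{Unbeatable imitation in games with idle cycles}
We first define IIB for the games of Lemma \ref{lem:acyclic}.

\begin{definition}
\label{def:IIB}
\emph{IIB} is the $1$-imitation strategy that follows its current book $\pi$ and revises it after each round as follows.
\begin{enumerate}
\item If another player made an improving move, the first such move is copied.
\item Otherwise, suppose that $N=2$, that the opponent had seat $c$, and that the play ended by the recurrence of a position $p$ with $\lambda_c(v^\pi(p))<0$.
Then all moves of the opponent on the resulting cycle are copied.
\end{enumerate}
In all other cases the book is kept.
\end{definition}

The second rule copies a repetition by which the opponent escaped from a position that the book regards as unfavorable.

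\begin{theorem}
\label{thm:idle}
In a two-seat board game with idle cycles, IIB is unbeatable.
More precisely, there is a constant $K$, depending only on the game, such that
\begin{align}
 \sum_{t=1}^T\mathbb{E}\left[S_{j'}^{(t)}-S_j^{(t)}\right]\leq K
\end{align}
for all $T$, all initial books and all strategies of the opponent.
\end{theorem}

\begin{proof}
A revision by the first rule is an improvement step by Lemma \ref{lem:acyclic}.
When the second rule applies, every move $e$ on the cycle has $\lambda_c(d^\pi(e))\leq0$, and these numbers sum to zero.
Thus $\lambda_c(v^\pi)$ is a negative constant on the cycle.
After the revision the book follows the cycle, so the values on it are zero.
This is again an improvement step.
By Lemma \ref{lem:acyclic}, the total number of revisions is smaller than the number of books.

Consider a round with book $\pi$ in which the opponent has seat $c$, and put
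\begin{align}
 R_t:=\lambda_c(v^\pi(o))+\sum_{\text{chance moves }e}\lambda_c(d^\pi(e)).
\end{align}
The seat is uniform and independent of $\pi$, and chance increments have conditional mean zero.
Hence $\mathbb{E}[R_t]=0$.
The quantity $S_{j'}^{(t)}-S_j^{(t)}-R_t$ is bounded by a constant of the game.
By Eq. (\ref{eq:telescope}), it equals the sum of $\lambda_c(d^\pi(e))$ over the opponent's moves, minus $\lambda_c(v^\pi(p_{\mathrm{end}}))$.
It is therefore nonpositive unless the book is revised.
Summing over $t$ completes the proof.
\end{proof}

IIB uses the scores and the probabilities to evaluate its book.
These can also be learned from observation.

\begin{proposition}
\label{prop:unknown}
There is a $1$-imitation strategy that uses only its initial book and the observed plays, including the scores and who made each move, and whose expected total loss in $T$ rounds is $O(\sqrt T)$ in every two-seat game with idle cycles.
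The implied constant depends only on the game.
\end{proposition}

\begin{proof}
The imitator maintains an estimated game.
In it, an unvisited position is terminal, and an unobserved move of a seat ends the play with zero score.
A chance position visited $n\geq1$ times has the empirical distribution of its first $2^{\lfloor\log_2 n\rfloor}$ outcomes.
This game has idle cycles.
After a round containing only previously observed moves, the imitator applies Definition \ref{def:IIB} with the values estimated at the start of that round.
After the other rounds, whose number is bounded, it keeps its book.

A chance position is visited at most once per round, so the estimate changes $O(\log T)$ times.
By Lemma \ref{lem:acyclic}, the book also changes $O(\log T)$ times.
We repeat the proof of Theorem \ref{thm:idle} with the estimated values, which are uniformly bounded, in Eq. (\ref{eq:telescope}).
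Only the chance increments need a new bound.
For $n\geq1$, at the $(n+1)$-th visit to a chance position their conditional mean is at most a constant times the $\ell^1$ error of the estimated distribution.
Regard the outcomes at this position as an independent sequence drawn in advance.
The estimate uses a fixed number, at least $n/2$, of its first terms, so the expected error is $O(n^{-1/2})$.
Summing over positions and over $n<T$ gives $O(\sqrt T)$.
\end{proof}

\subsection{The loss of imitation in discounted games}
The standard truncation of a discounted game turns Theorem \ref{thm:idle} into a bound that does not depend on the size of the game.

\begin{theorem}
\label{thm:upper}
For every positive integer $k$, every $\gamma$-discounted game has a $k$-imitation strategy with loss at most $\gamma^k/(1-\gamma)$.
\end{theorem}

\begin{proof}
Form a game with positions $(p,h)$, where $h\in\{0,\ldots,k-1\}$ counts the checkpoints survived, and let it end when the $k$-th checkpoint is survived.
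This game is acyclic.
The imitator runs IIB in it, starting with the initial move at $p$ in every entry $\pi(p,h)$, and takes $B_t(p)=\{\pi(p,h):0\leq h<k\}$.
If the real play lasts longer, it uses any moves in these sets.
This is a $k$-imitation strategy, and by Theorem \ref{thm:idle} its expected total loss in the truncated plays is bounded.
The probability of surviving $h$ checkpoints is at most $\gamma^h$.
Hence the omitted part of a play contributes at most $\sum_{h\geq k}\gamma^h$ in expectation.
\end{proof}

We now show that no imitation strategy improves on this order in the worst case.
The moves in our game will be \emph{cards}, that is, vectors whose coordinates we call \emph{attributes}.
An old card will be useless at an attribute if its excess there over the opponent's current card is at most $\theta=\sqrt\gamma$ times the largest excess of the current card over it.
With finitely many cards, the opponent cannot keep all old cards useless while continuing to change its own.
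Instead, it arranges that frequent use of the dangerous ones would require too many cards to be held at once.

We isolate this construction.
A \emph{dealer} has a finite set $I$ of attributes and a finite set $U\subset[0,1]^I$ of cards.
In each round $t=0,1,\ldots$, it shows a card $w^t\in U$, determined by the past.
It then receives a finite set of \emph{replies} $(i,\tau)$ with $i\in I$ and $0\leq\tau<t$.
Such a reply stands for the use of $w^\tau$ at attribute $i$.
Replies $(i,\tau_1),\ldots,(i,\tau_h)$, received in rounds $t_1,\ldots,t_h$, are \emph{nested} if
\begin{align}
 \tau_1<\tau_2<\cdots<\tau_h<t_h\leq\cdots\leq t_2\leq t_1 .
 \label{eq:nested}
\end{align}

\begin{lemma}
\label{lem:dealer}
Let $0<r<\theta<1$ and $\eta>0$, and let $J$ be a positive integer.
There is a dealer with the following properties for every sequence of replies.
\begin{enumerate}
\item[(a)] If $0<t-\tau\leq J$, then $\|w^t-w^\tau\|_\infty\geq r^J$.
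\item[(b)] Suppose that no attribute receives $J$ nested replies.
Then, for every $T$, in all but at most $\eta T$ of the rounds $t<T$, every reply $(i,\tau)$ satisfies
\begin{align}
 w_i^\tau-w_i^t\leq\theta\max_{l\in I}\left(w_l^t-w_l^\tau\right).
 \label{eq:harmless}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $\Lambda\geq\max\{6,6/\eta\}$ and then an integer $m>\max\{\Lambda,J\}$ such that
\begin{align}
 r+\Lambda/m\leq\theta\,(1-\Lambda/m).
 \label{eq:m}
\end{align}

\emph{Step 1: a code for one attribute.}
We encode an integer $n\geq0$ and a number $y\in[0,1]$ by $3m$ coordinates, indexed by $x=(\alpha,\beta)\in\{0,\ldots,m-1\}\times\{0,1,2\}$.
Write $n=m\sigma+\mu$ with $0\leq\mu<m$.
We call $\sigma$ the \emph{sweep} of $n$, and $(\mu,\sigma\bmod3)$ the \emph{active index} at $n$.
Define
\begin{align}
 F_{(\alpha,\beta)}(n,y):=(1-r)\,\frac{(\alpha-\sigma)\bmod m}{m}+r z_{\alpha,\beta},
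\end{align}
where
\begin{align}
 z_{\alpha,\beta}:=
 \begin{cases}
 1 & \text{if } \beta\equiv\sigma \ (\mathrm{mod}\ 3) \text{ and } \alpha<\mu,\\
 y & \text{if } \beta\equiv\sigma \ (\mathrm{mod}\ 3) \text{ and } \alpha=\mu,\\
 1 & \text{if } \beta\not\equiv\sigma \ (\mathrm{mod}\ 3) \text{ and } \alpha\equiv\sigma-1 \ (\mathrm{mod}\ m),\\
 0 & \text{otherwise.}
 \end{cases}
\end{align}
All coordinates lie in $[0,1]$, and $F$ is periodic in $n$ with period $3m^2$.
Let $n\leq n'$ have sweeps $\sigma$ and $\sigma'=\sigma+\Delta$.
The passage from $F(n,y)$ to $F(n',y')$ has three properties.
\begin{enumerate}
\item[(F1)] If $n'=n$, the active coordinate changes by $r(y'-y)$ and the others do not change.
\item[(F2)] If $n'>n$ and $\Delta=0$, no coordinate decreases, and the coordinate active at $n$ increases by $r(1-y)$.
\item[(F3)] If $1\leq\Delta\leq\Lambda$, no coordinate decreases by more than $r+\Lambda/m$, and some coordinate increases by at least $1-\Lambda/m\geq r$.
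\end{enumerate}
The first two follow directly from the definition.
For (F3), the fraction in the definition of $F$ changes by $-\Delta/m$ or by $1-\Delta/m$, which bounds the decrease.
Now take $\alpha\equiv\sigma'-1\pmod m$, and take $\beta$ congruent to neither $\sigma$ nor $\sigma'$ modulo $3$.
Then the fraction goes from $(\Delta-1)/m$ to $(m-1)/m$, and $z_{\alpha,\beta}$ goes from $0$ to $1$.
This gives the stated increase.

\emph{Step 2: the dealers.}
We construct dealers $\mathcal D_0,\ldots,\mathcal D_J$, which run simultaneously.
The required dealer is $\mathcal D_J$.
As internal bookkeeping, each dealer \emph{closes} some of its attributes at the end of each round.
A reply $(i,\tau)$ in round $t$ is \emph{live} if $i$ was not closed in any of the rounds $\tau,\ldots,t-1$.

The dealer $\mathcal D_0$ has one attribute, always shows $0$, and closes its attribute in every round.
Suppose that $\mathcal D_h$ is given and shows the cards $w^t$.
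Let $n_i(t)$ be the number of rounds before $t$ in which it closed $i$, and let $\sigma_i(t)$ be the sweep of $n_i(t)$.
The dealer $\mathcal D_{h+1}$ has $3m$ attributes $(i,x)$ for each attribute $i$ of $\mathcal D_h$.
In round $t$ it acts as follows.
\begin{itemize}
\item It shows the card $W^t$ with $W^t_{(i,x)}=F_x(n_i(t),w_i^t)$.
\item It passes a reply $((i,x),\tau)$ to $\mathcal D_h$, as $(i,\tau)$, if and only if $x$ is active at $n_i(t)$.
\item It closes $(i,x)$ if and only if it receives a live reply $((i,x),\tau)$ with $\sigma_i(t)-\sigma_i(\tau)>\Lambda$.
\end{itemize}
By the periodicity of $F$, each dealer has finitely many possible cards.

\emph{Step 3: closings are rare.}
If $(i,x)$ is closed in rounds $t'<t$, the live reply that causes the second closing has $\tau>t'$.
Therefore
\begin{align}
 \sigma_i(t)-\sigma_i(t')>\Lambda .
 \label{eq:spacing}
\end{align}
Also $\sigma_i>\Lambda$ at the first closing.
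Thus $(i,x)$ is closed at most $n_i(T)/(m\Lambda)$ times before round $T$.
Summing over $x$ and $i$, we find inductively that $\mathcal D_h$ makes at most $(3/\Lambda)^hT$ closings before round $T$.
Call a round \emph{quiet} if none of $\mathcal D_1,\ldots,\mathcal D_J$ closes an attribute in it.
At most $6T/\Lambda\leq\eta T$ of the rounds $t<T$ are not quiet.

\emph{Step 4: increases pass to the next dealer.}
Fix $\tau<t$.
We say that $\mathcal D_h$ has a \emph{rise} of size $\rho>0$ if some attribute $l$, closed at most once in the rounds $\tau,\ldots,t-1$, satisfies $w_l^t-w_l^\tau\geq\rho$.
We claim that $\mathcal D_{h+1}$ then has a rise of size $r\rho$.
Indeed, $n_l(t)-n_l(\tau)\leq1$, so one of (F1)--(F3) applies.
In each case some attribute $(l,x)$ increases by at least $r(w_l^t-w_l^\tau)$.
By Eq. (\ref{eq:spacing}), that attribute is closed at most once in these rounds.

For the attribute of $\mathcal D_0$ we have $n_i(t)=t$ and $w^t_i=0$.
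If $0<t-\tau\leq J$, then (F2), (F3) and Eq. (\ref{eq:spacing}) give $\mathcal D_1$ a rise of size $r$.
Hence $\mathcal D_J$ has a rise of size $r^J$, which proves (a).

\emph{Step 5: live replies in quiet rounds.}
The \emph{drop} of a reply $(i,\tau)$ in round $t$ is $w_i^\tau-w_i^t$.
We claim that, in a quiet round, if a live reply to $\mathcal D_h$ has drop $\rho>0$, then $\mathcal D_h$ has a rise of size $\rho/\theta$ between $\tau$ and $t$.
This is vacuous for $\mathcal D_0$, which receives no live replies.

Consider such a reply $((i,x),\tau)$ to $\mathcal D_{h+1}$, and put $\Delta=\sigma_i(t)-\sigma_i(\tau)$.
Since the round is quiet, $\Delta\leq\Lambda$.
If $\Delta\geq1$, the claim follows from (F3) and Eqs. (\ref{eq:m}) and (\ref{eq:spacing}).
If $\Delta=0$, then by (F1) and (F2) a positive drop requires that $n_i(t)=n_i(\tau)$ and that $x$ is active.
The reply is then passed to $\mathcal D_h$, where it is live and has drop $\rho/r$.
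By induction $\mathcal D_h$ has a rise of size $\rho/(r\theta)$, and Step 4 gives the claim.

\emph{Step 6: a closing implies nested replies.}
We claim that, if $\mathcal D_h$ closes $i$ in round $t$, then $i$ has received $h$ nested replies by round $t$.
If $h\geq1$, they can be chosen so that $i$ was not closed in the rounds $\tau_1,\ldots,t-1$.
There is nothing to prove for $h=0$.

Let $\mathcal D_{h+1}$ close $(i,x)$ in round $t$ because of the live reply $((i,x),\tau)$.
At least three consecutive sweeps lie strictly between $\sigma_i(\tau)$ and $\sigma_i(t)$.
So $x$ is active at some $n$ with $n_i(\tau)<n<n_i(t)$.
The counter $n_i$ grows by at most one per round, so there is a last round $t'$ with $n_i(t')=n$.
Then $\tau<t'<t$, and $\mathcal D_h$ closes $i$ in round $t'$.

Take the $h$ nested replies at $i$ given by the induction hypothesis for this closing.
If $h\geq1$, then $n_i$ equals $n$ throughout the rounds $\tau_1,\ldots,t'$.
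Hence $\tau<\tau_1$, and all these replies were passed on from the attribute $(i,x)$.
Adding $((i,x),\tau)$ as the outermost reply gives $h+1$ nested replies at $(i,x)$.
The outermost reply is live in round $t$, which completes the induction.

Under the assumption of (b), Step 6 shows that $\mathcal D_J$ never closes an attribute.
All its replies are therefore live.
In a quiet round, a reply with positive drop satisfies Eq. (\ref{eq:harmless}) by Step 5.
For a reply with nonpositive drop, the term $l=i$ makes the right-hand side nonnegative.
Together with Step 3, this proves (b).
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $\gamma\in(0,1)$ and every positive integer $k$, there are a $\gamma$-discounted game, an initial book and a deterministic strategy of the opponent such that every $k$-imitation strategy satisfies
\begin{align}
 \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}\left[S_{j'}^{(t)}-S_j^{(t)}\right]\geq\frac{\gamma^{k+1}}{50}.
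\end{align}
The only chance positions of this game are its checkpoints.
\end{theorem}

\begin{proof}
Put $\theta=\sqrt\gamma$ and $J=2k+1$.
Since $\theta^{J+1}=\gamma^{k+1}$, we can choose $r\in(0,\theta)$ and $\eta>0$ such that
\begin{align}
 \frac{\theta r^J}{40}-\frac{\eta}{1-\gamma}\geq\frac{\gamma^{k+1}}{50}.
 \label{eq:parameters}
\end{align}
Take the dealer of Lemma \ref{lem:dealer}, with attributes $I$ and cards $U$.
Put $\kappa_{+1}=1/5$ and $\kappa_{-1}=\theta/5$.

\emph{The game.}
The positions of the seats are $o$, $[u]$, $(c,i)$ and $[c,u]$, for $c=\pm1$, $i\in I$ and $u\in U$.
All scores not mentioned below are zero.
\begin{itemize}
\item At $o$, White plays a card $u$, and the play goes to $[u]$.
\item At $[u]$, Black chooses a pair $(c,l)$.
Seat $c$ scores $-\kappa_cu_l$, and the play goes to $(c,l)$.
\item At $(c,i)$, seat $c$ plays a card $u$ and scores $\kappa_cu_i$.
The play goes to $[c,u]$.
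\item At $[c,u]$, seat $-c$ chooses an attribute $l$, and seat $c$ scores $\theta\kappa_cu_l$.
The play goes to $(-c,l)$, directly if $c=+1$, and through a checkpoint $q_l$ if $c=-1$.
\end{itemize}
Every cycle passes through a checkpoint.
A path with no move out of a checkpoint has at most five scoring moves, each of size at most $1/5$.
So the game is $\gamma$-discounted.

For a card $w$, define a real function $\phi$ that vanishes at $o$ and at the terminal position, and otherwise satisfies
\begin{align}
 \phi(c,i)&=c\kappa_cw_i, & \phi([c,u])&=-c\theta\kappa_c\max_l(w_l-u_l),\nonumber\\
 \phi(q_l)&=\gamma\kappa_{+1}w_l, & \phi([u])&=\min_{c,l}c\kappa_c(w_l-u_l).
\end{align}
For a move $e$ from $p$ to $q$, let $d_w(e)=\lambda_{+1}(s(e))+\phi(q)-\phi(p)$.
White's lead in a play is the sum of these increments.
If $e$ is a move of seat $c$, we call $c\,d_w(e)$ its \emph{profit}.

At $[c,u]$, the choice of $l$ gives $\lambda_{+1}(s(e))+\phi(q)=-c\theta\kappa_c(w_l-u_l)$, because $\kappa_{-1}=\theta\kappa_{+1}$ and $\gamma\kappa_{+1}=\theta\kappa_{-1}$.
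At $[u]$, the choice of $(c,l)$ gives $c\kappa_c(w_l-u_l)$.
At both kinds of position the largest available profit is therefore zero.
The profit of playing $u$ at $(c,i)$ is
\begin{align}
 \kappa_c\left[u_i-w_i-\theta\max_l(w_l-u_l)\right]\leq1,
 \label{eq:profit}
\end{align}
and the profit of playing $u$ at $o$ is
\begin{align}
 \phi([u])\leq-\frac{\theta}{5}\|w-u\|_\infty .
 \label{eq:opening}
\end{align}
Both are zero for $u=w$.
The increments at checkpoints have mean zero.

\emph{The opponent.}
Round $0$ of the dealer takes place before the game and has no replies.
The initial book prescribes $w^0$ at $o$ and at every $(c,i)$, and is arbitrary elsewhere.
In round $t\geq1$ we use $\phi$ with $w=w^t$.
The opponent plays $w^t$ whenever it must play a card, and chooses a move of zero profit at its other positions.

By Eq. (\ref{eq:copy}), every card held by the imitator in round $t$ equals $w^\tau$ for some $\tau<t$.
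Whenever the imitator plays $u$ at $(c,i)$, the opponent gives the dealer the reply $(i,\tau)$, where $\tau$ is the last round before $t$ with $w^\tau=u$.
This strategy depends only on observed moves.

\emph{There are no $J$ nested replies.}
If the imitator plays $u$ at $(c,i)$ in round $t$ and this produces the reply $(i,\tau)$, then $u$ cannot have been acquired in the rounds $\tau+1,\ldots,t-1$.
Hence $u\in B_{t'}(c,i)$ for all $\tau<t'\leq t$.
Suppose that $J$ replies at $i$ satisfy Eq. (\ref{eq:nested}).
Their cards are distinct, because $\tau_h<\tau_{h'}<t_h$ for $h<h'$, while $\tau_h$ is the last occurrence of its card before $t_h$.
All of them belong to $B_{t_J}(+1,i)\cup B_{t_J}(-1,i)$.
This set has at most $2k<J$ elements, a contradiction.
So Lemma \ref{lem:dealer}(b) applies with probability one.

\emph{The payoff.}
The increments are bounded and plays have finite expected length.
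Hence the checkpoints contribute zero in expectation.
The opponent's moves have zero profit, so its expected lead is minus the expected total profit of the imitator.

By Eq. (\ref{eq:profit}), a move of the imitator has positive profit only if it produces a reply that violates Eq. (\ref{eq:harmless}).
This occurs in at most $\eta(T+1)$ of the rounds $1,\ldots,T$.
After the first violation in a round, each further card of the imitator requires surviving another checkpoint.
The positive profits therefore total at most $\eta(T+1)/(1-\gamma)$ in expectation.

Call round $t$ \emph{prepared} if $B_t(o)$ contains a card at $\ell^\infty$ distance less than $r^J/2$ from $w^t$.
In $2k$ consecutive rounds, the dealer's cards are at mutual distance at least $r^J$ by Lemma \ref{lem:dealer}(a).
A card acquired during these rounds thus prepares none of the later ones, and a card held at their start prepares at most one.
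So at most $k$ of the $2k$ rounds are prepared, and at least $T/2-k$ of the first $T$ rounds are not.

Whether a round is prepared is determined before the seating.
In an unprepared round the imitator is White with probability $1/2$, and its first move then has profit at most $-\theta r^J/10$ by Eq. (\ref{eq:opening}).
Consequently,
\begin{align}
 \sum_{t=1}^T\mathbb{E}\left[S_{j'}^{(t)}-S_j^{(t)}\right]\geq\frac{\theta r^J}{20}\left(\frac T2-k\right)-\frac{\eta(T+1)}{1-\gamma}.
\end{align}
The theorem follows from Eq. (\ref{eq:parameters}).
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} combine as follows.

\begin{corollary}
\label{cor:rate}
For every $\gamma\in(0,1)$ and every positive integer $k$,
\begin{align}
 \frac{\gamma^{k+1}}{50}\leq\sup_G V_k(G)\leq\frac{\gamma^k}{1-\gamma},
\end{align}
where $G$ ranges over the $\gamma$-discounted games.
For $0<\varepsilon<1$, the least $k$ that allows loss at most $\varepsilon$ in all these games is $\log(1/\varepsilon)/\log(1/\gamma)$, up to an additive term bounded in terms of $\gamma$ alone.
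\end{corollary}

\subsection{Unbeatable imitation with three or more players}
With three or more players, a third party can choose its moves so as to favor a rival of the imitator.
In acyclic games this is the only obstruction, and its absence determines the form of the payoffs.
We abbreviate $v_a^\pi(o)$ to $v_a(\pi)$.

\begin{theorem}
\label{thm:multi}
For an acyclic board game with $N\geq3$ seats, the following are equivalent.
\begin{enumerate}
\item[(i)] The game is unexploitable.
\item[(ii)] IIB is unbeatable.
\item[(iii)] Some $\infty$-imitation strategy is unbeatable.
\item[(iv)] There are functions $g,f_1,\ldots,f_N$ such that, for all books $\pi$ and seats $a$,
\begin{align}
 v_a(\pi)=g(\pi)-f_a(\pi_a).
 \label{eq:pgg}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iv).
We first show that every book $\pi$ and every move $e$ of a seat $c$ satisfy
\begin{align}
 d_a^\pi(e)=d_b^\pi(e)\quad(a,b\neq c).
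 \label{eq:neutral}
\end{align}
Let $e$ start at $p$.
Alter $\pi$ along a path from $o$ to $p$, so that $p$ is reached with some probability $\rho>0$.
Since the game is acyclic, this does not affect $d^\pi(e)$.
Writing $e$ into the altered book changes the payoff vector by $\rho\,d^\pi(e)$.
By Eq. (\ref{eq:pgg}) it does not change $v_a-v_b$, which proves Eq. (\ref{eq:neutral}).

Let the imitator follow $\pi$ in seat $a$, and let $j'$ have seat $b$.
Take the difference of components $b$ and $a$ in Eq. (\ref{eq:telescope}).
The initial term and the chance moves have mean zero, and the final term vanishes.
The imitator's moves contribute zero.
By Eq. (\ref{eq:neutral}), the moves of third seats also contribute zero, and a move $e$ of seat $b$ contributes $\lambda_b(d^\pi(e))$.
Hence the moves of the seats make a positive contribution only in rounds containing an improving move.
Under IIB there are boundedly many such rounds by Lemma \ref{lem:acyclic}, which proves (ii) and therefore (iii).
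By the same lemma, every restriction has a book for which no retained move is improving.
This proves (i).

Conversely, assume (i) or (iii).
Let $\pi$ and $\pi'$ differ at a single position $p$, which belongs to seat $c$, and consider the restriction that retains only their moves.
An imitator starting from $\pi$ stays in this restriction as long as the others do.
Put $D_{ab}=v_b(\pi)-v_a(\pi)$ and $D'_{ab}=v_b(\pi')-v_a(\pi')$.

Fix $j'$, and suppose that $j$ and $j'$ have seats $a$ and $b$.
If $a\neq c$, the player in seat $c$ chooses at $p$ so that the expected advantage of $j'$ over $j$ is $\max\{D_{ab},D'_{ab}\}$.
If $a=c$, this advantage is at least $\min\{D_{ab},D'_{ab}\}$, because $p$ is visited at most once and there is no other choice in the restriction.
Add the advantages for the seatings $(a,b)$ and $(b,a)$.
The sum is nonnegative if $c\in\{a,b\}$, and equals $|D_{ab}-D'_{ab}|$ otherwise.
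Thus, whatever $j$ does within the restriction, the expected advantage of $j'$ in each round is at least
\begin{align}
 \frac{1}{N(N-1)}\sum_{a<b,\ a,b\neq c}\left|D_{ab}-D'_{ab}\right| .
 \label{eq:third}
\end{align}
Either assumption forces this sum to vanish.
Changing one entry at a time, we conclude that $v_a-v_b$ depends only on $\pi_a$ and $\pi_b$.

Fix a book $\pi^0$, and write $\pi^{[a]}$ for the book that agrees with $\pi$ at the positions of seat $a$ and with $\pi^0$ elsewhere.
Define
\begin{align}
 f_a(\pi_a):=(v_c-v_a)(\pi^{[a]})-v_c(\pi^0).
\end{align}
By the preceding paragraph, this does not depend on the choice of $c\neq a$.
For distinct seats $a,b,c$, replace all parts of $\pi$ other than $\pi_a$ and $\pi_b$ by those of $\pi^0$, and write $v_a-v_b=(v_a-v_c)-(v_b-v_c)$.
This gives
\begin{align}
 (v_a-v_b)(\pi)=(v_a-v_c)(\pi^{[a]})-(v_b-v_c)(\pi^{[b]})=f_b(\pi_b)-f_a(\pi_a).
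\end{align}
So $g(\pi):=v_a(\pi)+f_a(\pi_a)$ is independent of $a$, which is (iv).
\end{proof}

Equation (\ref{eq:pgg}) says that every seat receives a common benefit and pays a cost determined by its own part of the book.
This is what we mean by the form of a public goods game.

\section{Examples}
\label{sec:example}
The first example shows that Theorem \ref{thm:idle} does not follow from applying \cite{DOS2012,Ued2023} to whole books.
White chooses $L$ or $R$.
Black sees this choice and then chooses $L$ or $R$.
White's lead is $1$ if the choices differ and $-1$ if they agree.
Let $(\alpha,\beta)$ denote the book that chooses $\alpha$ as White and always chooses $\beta$ as Black.
In the cycle
\begin{align}
 (L,L)\to(R,L)\to(R,R)\to(L,R)\to(L,L),
\end{align}
each book defeats its predecessor in both seats.
A player who copies the winner's whole book can thus be made to lose every round.
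By Theorem \ref{thm:idle}, a player who copies only observed improving moves has bounded expected total loss.
The difference is that a whole book can carry a bad move at a position that was never reached.

The second example is a public goods game in which $N\geq3$ seats move in turn.
Each seat contributes or defects.
A contribution costs its maker $\kappa>0$ and gives every seat the same benefit.
If a position records only whose turn it is, Eq. (\ref{eq:pgg}) holds and IIB is unbeatable, as in the simultaneous game of \cite{Ued2023}.

Suppose instead that a position also records the earlier choices, so that the imitator treats different histories as different situations.
Take the book in which seat $2$ repeats the choice of seat $1$ and all other seats defect.
A contribution by seat $1$ then raises $v_b-v_2$ by $\kappa$ for every $b\geq3$.
Equation (\ref{eq:third}) gives
\begin{align}
 V_\infty(G)\geq\frac{\kappa(N-2)}{N(N-1)} .
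\end{align}
Unconditional defection is still unbeatable, but the other players never show the move that the imitator lacks.

\section{Concluding remarks}
\label{sec:conclusion}
We have studied imitation of individual moves in repeated board games with random seating.
With two players and idle cycles, one move at each position is enough for unbeatability.
In $\gamma$-discounted games, the least loss with $k$ moves is of order $\gamma^k$ in the worst case, so unexploitability no longer guarantees unbeatable imitation for any fixed $k$.
With three or more players and no cycles, unexploitability is necessary and sufficient, and it is equivalent to the public goods form.

Three remarks are in order.
First, the game in Theorem \ref{thm:lower} depends on $k$ and is very large.
Some dependence is unavoidable, since the bound on the sets $B_t(p)$ is void once $k$ reaches the number of moves at each position.
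We have not determined how the least $k$ that allows unbeatability grows with the size of a discounted game.

Second, Definition \ref{def:imitation} limits the moves that can be reproduced, and it does not limit knowledge or computation.
The imitator in Theorem \ref{thm:lower} may know an optimal book, and it has room to store one.
The theorem says that it cannot collect such a book from the moves that the opponent chooses to show.
The bound therefore applies to every learning method that obeys Eq. (\ref{eq:copy}) with at most $k$ moves at each position, however it decides what to discard.

Third, our games have perfect information, and Theorem \ref{thm:multi} excludes cycles.
Simultaneous moves, hidden information, and games with both cycles and three or more players are left for future work.

\end{document}
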